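# A Short Proof of the Gaze Decomposition Theorem for Appearance Based Gaze Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Appearance-based gaze estimators can be trained with a separate additive bias for each subject, a technique known as gaze decomposition. Chen and Shi found that this helps even when the biases are discarded at test time, and explained the effect in a linear Gaussian model. If gaze and identity change the image in orthogonal directions, decomposition does at least as well as ordinary training in the limit of many images per subject. Otherwise, it is worse once subjects are also plentiful. We derive both statements from one observation: the estimator learned with decomposition converges to a matrix whose null space is exactly the orthogonal complement of the gaze subspace. This observation has a one-line proof. It replaces the three Woodbury expansions, the block inversion and the calculation of the error difference in the original argument. Our proof also covers small numbers of subjects, where a matrix inverted in that argument is singular, and establishes the strict inequality that was asserted there without proof.

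## 1 Introduction

Gaze estimators that work from ordinary images make errors that depend systematically on the person being tracked. Gaze decomposition [1], [2] accounts for this by learning one offset per training subject. For a new user, the offset is either calibrated or set to zero.

Setting it to zero means that the estimator is tested under a different loss from the one it was trained on. The main theorem of Chen and Shi [1] determines when this mismatch is harmless in a linear model. Their proof expands the limits of the estimators trained with and without decomposition, and then subtracts their errors.

We show that this calculation can be avoided. Under orthogonality, the estimator trained with decomposition converges to the best of *all* linear estimators, so we only need to know that its competitor converges. Without orthogonality, its limit is not the best one, whereas ordinary training reaches the best one as the number of subjects grows. A single null space identity decides between the two cases. The rest of the proof uses only the normal equations and the law of large numbers.

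## 2 Related Work

### 2.1 Gaze Decomposition

Chen and Shi introduced gaze decomposition in [2] and analyzed it in [1]. We know of no other proof of their theorem. Theorem 1 of their supplementary material shows that, under orthogonality, the optimal estimators with and without calibration coincide. It uses a block inversion and two applications of the Woodbury identity, after which they note that these estimators ignore subject-dependent appearance. We obtain this last property first, directly and with its converse.

Their Theorem 2 applies the Woodbury identity again. That step inverts the empirical second moment of the subjects' $p$-dimensional appearance vectors, which is singular when there are fewer than $p$ subjects. For the non-orthogonal case, they prove a weak inequality and state that it is strict.

### 2.2 Least Squares with Grouped Data

The general ideas we use are classical. Fitting one intercept per group is equivalent to centering each group. This is the within estimator of panel data analysis [3], and it also appears in [1]. Kruskal [4] showed that the Gauss–Markov and least squares estimators agree exactly when the covariance preserves the regression subspace. Our null space argument is in the same spirit.

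Rothenhäusler *et al.* [5] studied a family of regressions that includes both centered and pooled least squares, and called the agreement of its members anchor stability. Piratla *et al.* [6] analyzed classifiers whose domain-specific components are learned in training and dropped in testing.

## 3 Methodology

### 3.1 Image Formation Model

We use the model of [1]. Each of $I$ subjects contributes $J$ images $X_{i,j}\in\mathbb R^s$ with gaze labels $g_{i,j}\in\mathbb R^2$, where

$$
X_{i,j}=W_t t_{i,j}+W_c c_i+v_{i,j},\qquad g_{i,j}=t_{i,j}+b_i. \tag{1}
$$

The optic axis $t_{i,j}\in\mathbb R^2$ and the noise $v_{i,j}$ are drawn anew for each image. The appearance $c_i\in\mathbb R^p$ and the offset $b_i$ are drawn once per subject. All are mutually independent centered Gaussian vectors, with covariances $\Sigma_t$, $\Sigma_v$, $\Sigma_c$ and $\Sigma_b$. The matrices $W_t$ and $W_c$ have full column rank.

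As in the theorems and proofs of [1], $\Sigma_t$ and $\Sigma_c$ are invertible and $\Sigma_v=\sigma^2\mathrm{Id}$ with $\sigma>0$. Section 4.4 treats general noise.

### 3.2 Training and Testing

Let $\hat E$ denote the average over the $IJ$ training samples. We compare two estimators in $\mathbb R^{2\times s}$:

- Without decomposition, $\hat K_{\rm pool}$ minimizes $\hat E\|g_{i,j}-KX_{i,j}\|^2$.
- With decomposition, $\hat K_{\rm dec}$ minimizes $\hat E\|g_{i,j}-KX_{i,j}-\mu_i\|^2$, jointly with the biases $\mu_1,\dots,\mu_I$.

Both are tested without calibration on a sample $(X,g)$ from a new subject:

$$
\mathrm{MSE}(K)=E\|g-KX\|^2 .
$$

We recall the normal equations. If $E[xx^\top]$ is positive definite and $K_0E[xx^\top]=E[yx^\top]$, then expanding the square gives

$$
E\|y-Kx\|^2=E\|y-K_0x\|^2+E\|(K-K_0)x\|^2, \tag{2}
$$

so $K_0$ is the unique minimizer. The same holds with $\hat E$ in place of $E$.

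## 4 Theoretical Analysis

### 4.1 The Optimal Estimators

Let $Y=W_tt+v$ be the image with its subject-dependent part removed, and set

$$
A=E[tY^\top]=\Sigma_tW_t^\top,\qquad C=E[YY^\top]=W_tA+\sigma^2\mathrm{Id}.
$$

The matrix $C$ is positive definite. By independence, $E[gX^\top]=A$ and $\Sigma_X:=E[XX^\top]=C+W_c\Sigma_cW_c^\top$. Define

$$
K_{\rm cal}=AC^{-1},\qquad K_{\rm opt}=A\Sigma_X^{-1}.
$$

By (2), $K_{\rm opt}$ is the unique minimizer of $\mathrm{MSE}$. Likewise, $K_{\rm cal}$ minimizes $E\|t-KY\|^2$, the error after ideal calibration.

**Theorem 1.** *$K_{\rm cal}=K_{\rm opt}$ if and only if $W_t^\top W_c=0$.*

*Proof.* On $\ker A$, the matrix $C=W_tA+\sigma^2\mathrm{Id}$ is multiplication by $\sigma^2\neq0$. Hence

$$
\ker K_{\rm cal}=C(\ker A)=\ker A=\ker W_t^\top . \tag{3}
$$

Now $(K_{\rm cal}-K_{\rm opt})\Sigma_X=K_{\rm cal}W_c\,\Sigma_cW_c^\top$, and $\Sigma_cW_c^\top$ has full row rank. So the estimators agree if and only if $K_{\rm cal}W_c=0$. By (3), this is equivalent to $W_t^\top W_c=0$. ∎

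### 4.2 The Trained Estimators

The next theorem contains both claims of [1].

**Theorem 2.** *The following limits exist almost surely.*

1. *If $W_t^\top W_c=0$, then for every $I\ge1$ and all values of $b_1,c_1,\dots,b_I,c_I$,*
$$
\lim_{J\to\infty}\mathrm{MSE}(\hat K_{\rm dec})\le\lim_{J\to\infty}\mathrm{MSE}(\hat K_{\rm pool}).
$$
2. *If $W_t^\top W_c\ne0$, then*
$$
\lim_{I,J\to\infty}\mathrm{MSE}(\hat K_{\rm dec})>\lim_{I,J\to\infty}\mathrm{MSE}(\hat K_{\rm pool}).
$$

*Proof.* Write the stacked vector $(g_{i,j},X_{i,j})$ as $z_{i,j}+u_i$, where $z_{i,j}=(t_{i,j},Y_{i,j})$ and $u_i=(b_i,W_cc_i)$. The $z_{i,j}$ are i.i.d. and centered. Let $\bar z_i$ be their average over $j$. By the law of large numbers, almost surely

$$
\hat E[z_{i,j}z_{i,j}^\top]\to E[zz^\top],\qquad \hat E\|\bar z_i\|^2\to0 \tag{4}
$$

as $J\to\infty$, whether $I$ is fixed or also tends to infinity. (The two-index version is verified after the proof.)

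With decomposition, the best $\mu_i$ is the mean residual of subject $i$. Thus $\hat K_{\rm dec}$ is the least squares fit to the centered data $z_{i,j}-\bar z_i$, in which $u_i$ has cancelled. Their second moment is $\hat E[z_{i,j}z_{i,j}^\top]-\hat E[\bar z_i\bar z_i^\top]$, which tends to $E[zz^\top]$. Since $C$ is invertible, the fit is eventually unique and

$$
\hat K_{\rm dec}\to AC^{-1}=K_{\rm cal}. \tag{5}
$$

Without decomposition, the second moment of the data is $E[zz^\top]+\hat E[u_iu_i^\top]+o(1)$. Indeed, $\hat E\|u_i\|^2$ stays bounded, so the cross term $\hat E[u_i\bar z_i^\top]$ tends to zero by (4) and the Cauchy–Schwarz inequality. Therefore

$$
\hat K_{\rm pool}\to(A+BW_c^\top)(C+W_cSW_c^\top)^{-1}, \tag{6}
$$

where $B$ and $S$ are $\hat E[b_ic_i^\top]$ and $\hat E[c_ic_i^\top]$ for fixed $I$, and are their limits $0$ and $\Sigma_c$ when $I\to\infty$. The inverse exists because $C$ is positive definite and $S$ is positive semidefinite. As $\mathrm{MSE}$ is continuous, all the limits in the theorem exist.

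In case 1, the limit (5) is $K_{\rm opt}$ by Theorem 1, and no matrix has a smaller error. In case 2, the limit (6) is the unique minimizer $K_{\rm opt}$, and by Theorem 1 the limit (5) differs from it. ∎

For fixed $I$, (4) is the usual strong law. For completeness, here is the standard fourth moment argument for two indices. An average of $n$ independent copies of a centered variable $\xi$ has fourth moment at most $3E[\xi^4]/n^2$. Each entry of the first quantity in (4) is an average of $IJ$ i.i.d. terms. The second is an average of $I$ independent copies of $\|z\|^2/J$, so its mean tends to zero. In both cases the fourth central moment is $O(I^{-2}J^{-2})$, which is summable over $(I,J)$. By Markov's inequality and the Borel–Cantelli lemma, almost surely only finitely many pairs $(I,J)$ give a deviation from the mean larger than any fixed $\varepsilon>0$. This proves (4).

The main theorem is now proved. The next two subsections record consequences.

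### 4.3 Size of the Advantage

We did not need the difference between the two errors, but it is easily recovered. Let $W_t^\top W_c=0$ and fix $I$. By (3), $A=K_{\rm cal}(C+W_cSW_c^\top)$, so the limit (6) equals $K_{\rm opt}+\Delta$, where

$$
\Delta=BW_c^\top(C+W_cSW_c^\top)^{-1}.
$$

By (2), the limiting errors differ by $\operatorname{tr}(\Delta\Sigma_X\Delta^\top)$, which is the form obtained in [1]. This is positive exactly when $B\ne0$. If $\Sigma_b\ne0$, then given the $c_i$, which are almost surely nonzero, $B$ is a nonconstant Gaussian matrix. The inequality in case 1 is then almost surely strict.

Since (5) does not require orthogonality, decomposition also always attains the smallest possible limiting error under ideal calibration. This recovers the corresponding inequality in [1].

### 4.4 Influence of the Noise Covariance

Let $\Sigma_v$ be any positive definite matrix. Multiplying every image by $\Sigma_v^{-1/2}$ makes the noise white and leaves the least squares predictions unchanged. Theorems 1 and 2 therefore hold with $W_t^\top\Sigma_v^{-1}W_c$ in place of $W_t^\top W_c$.

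The summary in the main text of [1] does not repeat the white noise hypothesis of its supplementary theorems. Without that hypothesis, the replacement is necessary. Take $s=3$, $p=1$, $W_t=[e_1\ e_2]$ and $\Sigma_v=\mathrm{Id}+ww^\top$ with $w=e_1+e_3$, so that $\Sigma_v^{-1}=\mathrm{Id}-ww^\top/3$.

- If $W_c=e_3$, then $W_t^\top W_c=0$ but $W_t^\top\Sigma_v^{-1}W_c=(-1/3,0)^\top$, so $K_{\rm cal}\neq K_{\rm opt}$. The fixed-$I$ limit (6) tends almost surely to $K_{\rm opt}$ as $I$ grows, so the inequality in case 1 eventually fails.
- If $W_c=\Sigma_ve_3=e_1+2e_3$, then $W_t^\top W_c\ne0$ but $W_t^\top\Sigma_v^{-1}W_c=0$, so the two limits in case 2 are equal.

## 5 Conclusion

We have given a short proof of both parts of the theorem of Chen and Shi. Subject-dependent biases remove the subject from the training problem, so the learned estimator converges to $K_{\rm cal}$ for any number of subjects. By (3), this estimator ignores exactly the image directions orthogonal to the gaze subspace. It is therefore optimal without calibration exactly when subjects differ in appearance only along those directions. Like the original theorem, this result concerns the linear model and makes no claim about deep networks.
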